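\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{An approximation scheme for scheduling with duplication and infinite communication delay on graphs of bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling with duplication on graphs of bounded treewidth}
\institute{}
\maketitle

\begin{abstract}
The paper considers makespan minimisation on identical machines when jobs may be duplicated and the communication delay is infinite. A polynomial-time approximation scheme is given for precedence graphs of bounded treewidth, with arbitrary processing times and with the number $m$ of machines as part of the input. Unless $P=NP$, no other minor-closed class of precedence graphs admits such a scheme. For the bipartite case, known as the partitioning of a set with associated subsets, the scheme extends to graphs of bounded clique-width. For the bipartite case with a fixed excluded minor, a makespan within a factor $1+\eps$ of the optimum for $m$ machines is attained in polynomial time on at most $(1+\eps)m$ machines.
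\end{abstract}

\section{Introduction}

Let $N$ and $M$ be disjoint finite sets whose elements have positive integer weights $p_i$, and let $M(i)$, $i\in N$, be subsets of $M$ which together cover $M$. Given a positive integer $m<|N|$, the goal is to split $N$ into non-empty sets $N^1,\dots,N^m$ so as to minimise
\begin{equation}\label{f}
 f(N^1,\dots,N^m)=\max_{1\le e\le m}\Bigg(\sum_{i\in N^e}p_i+\sum_{j\in\cup_{i\in N^e}M(i)}p_j\Bigg).
\end{equation}
Zinder, Lin and Berli\'nska \cite{ZLB} call this problem Minimum-Weight Partitioning of a Set with Associated Subsets (MWPSAS). The expression in brackets will be called the \emph{load} of $N^e$, and the optimal value of (\ref{f}) will be denoted by $f^*$.

In the application described in \cite{ZLB}, $N$ is a set of programs to be tested on $m$ workstations, and $M(i)$ consists of the preparatory operations needed by program $i$, for example installations of libraries. Programs on the same workstation share these operations. The same kind of sharing appears in the packing of virtual machines with common memory pages \cite{SSS} and in bin packing with overlapping items \cite{GKM}.

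A library may itself need other libraries, which leads to the following more general problem. Let $D$ be an acyclic directed graph on a set $J$ of $n$ jobs with non-negative integer processing times, or weights, $p_j$. The graph need not be transitively closed. For $X\subseteq J$, let $p(X)=\sum_{j\in X}p_j$, and let the \emph{closure} $\cl(X)$ consist of $X$ and all jobs from which a directed path leads to $X$. A set is \emph{closed} if it equals its closure. A \emph{cover} is a sequence $U_1,\dots,U_m$ of closed sets whose union is $J$, and its \emph{weight} is $\max_e p(U_e)$. It is required to find a cover of the smallest weight $C^*$.

This is the problem $P|prec,dup,c_{ij}=\infty|C_{\max}$ of scheduling with duplication \cite{PY} and an infinite communication delay. Indeed, under such a delay the jobs processed by a machine must form a closed set, and any closed set can be processed without idle time. As noted in \cite{ZLB}, MWPSAS is the case where $J=N\cup M$ and the arcs go from $M(i)$ to $i$. This bipartite graph will be called the graph of the instance. A cover yields a partition of $N$ into at most $m$ sets, and splitting sets until there are exactly $m$ does not increase any load. Treewidth, clique-width and minors always refer to the underlying undirected graph.

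It is shown in \cite{ZLB} that MWPSAS with unit weights is strongly NP-hard when $m=2$, and also when $m$ is part of the input and the graph is a forest of stars. That paper gives algorithms with an additive bound on the error, and proposes the further study of approximation algorithms. The general results for large delays \cite{LR,MRSSV} bound the makespan in terms of the optimum plus the delay, and so say nothing when the delay is infinite.

When $m$ is part of the input, a polynomial-time approximation scheme (PTAS) is known in the following cases. A forest of in-trees reduces to independent jobs \cite{HS}. MWPSAS with $|M(i)|=1$ for all $i$ is scheduling with class setup times \cite{JL}. Both are particular cases of forests of out-trees, for which a PTAS is given by the work of Becker and Paul \cite{BP} on minimum makespan vehicle routing in trees. No scheme appears to have been known even for an arbitrarily oriented tree. Treewidth and rank-width were used in \cite{JMS} for scheduling with assignment restrictions, where jobs share no work.

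The results of this paper are as follows, with $m$ part of the input unless stated otherwise:
\begin{itemize}
\item[(a)] a PTAS for $P|prec,dup,c_{ij}=\infty|C_{\max}$ on graphs of any fixed treewidth (Theorem~\ref{ptas});
\item[(b)] a proof that MWPSAS on planar graphs is NP-hard to approximate within any factor below $8/7$ (Theorem~\ref{hard}), so that, unless $P=NP$, a minor-closed class admits a PTAS if and only if its treewidth is bounded (Corollary~\ref{dichotomy});
\item[(c)] a PTAS for MWPSAS on graphs of any fixed clique-width (Corollary~\ref{cw});
\item[(d)] for MWPSAS on graphs with a fixed excluded minor, a polynomial-time algorithm which attains load $(1+\eps)f^*$ with at most $(1+\eps)m$ sets, and hence a $(2+\eps)$-approximation, and a PTAS for each fixed $m$ (Theorem~\ref{minorfree} and Corollary~\ref{twoapprox}).
\end{itemize}

The main result is (a). A dynamic program on a tree decomposition cannot store $m$ partial loads exactly, and rounding them at every node accumulates too much error. Theorem~\ref{structure} shows that, in some near-optimal cover, the partial loads have consistent upper bounds which take only a constant number of values at each node. Its proof follows the plan of \cite{BP}: first each machine is made to serve only a few parts of the tree, and then its load is rounded only a few times. Restricting a dynamic program to a few distinct values at each node is a device from capacitated vehicle routing \cite{JS,MZ}.

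In an out-tree, a subtree requires from the rest of the graph only one path to the root. For bounded treewidth, requirements cross a bag in both directions, and they may be heavy for some machines and light for others. Therefore both stages need new arguments. In the first stage (Lemma~\ref{batches}), a job which many machines already process is duplicated once more at their joint expense. In the second (Lemma~\ref{anchors}), a Ramsey argument supplies a few reference sets against which loads are rounded. Both stages use the sparse covers of \cite{AGMW,Filtser}, applied to a metric on closed sets.

\section{Computational complexity}

The strong NP-hardness for forests \cite{ZLB} rules out a fully polynomial scheme in (a), unless $P=NP$. This section shows that planar graphs do not admit even a PTAS. The reduction is from the following problem, which is NP-complete even for grid graphs \cite{Bevern}.

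\vspace{0.2cm}
\noindent\parbox{\textwidth}{
$P_3$-PARTITION Given a planar bipartite graph $G$ with $3r$ vertices and maximum degree at most three, can its vertices be partitioned into $r$ triples, each of which induces a connected subgraph?
}

\begin{theorem}\label{hard}
For planar graphs of maximum degree three, it is NP-hard to approximate MWPSAS within any constant factor smaller than $8/7$. If all weights are equal to one, the same holds for any factor smaller than $11/10$.
\end{theorem}
\begin{proof}
Let $G$ be an instance of $P_3$-PARTITION. Let $N$ be its vertex set and let $m=r$. For each $i\in N$, let $M(i)$ consist of the edges incident with $i$ and of as many new elements, private to $i$, as are needed to make $|M(i)|=3$. The graph of this instance is obtained from $G$ by subdividing edges and attaching leaves, so it is planar and has maximum degree three. Give weight $1$ to the elements of $N$ and an integer weight $a\ge1$ to the elements of $M$.

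A set $X\subseteq N$ which spans $b$ edges of $G$ has load $|X|+a(3|X|-b)$. If the required triples exist, then $f^*\le 3+7a$. Otherwise, every partition into $r$ sets contains either a triple which spans at most one edge, or a set of at least four vertices. Four vertices of a bipartite graph span at most four edges, so in both cases some load is at least $3+8a$. The ratio $(3+8a)/(3+7a)$ equals $11/10$ for $a=1$ and tends to $8/7$ as $a$ grows.
\qed
\end{proof}

\section{Structure of near-optimal covers}

A \emph{tree decomposition} of $D$ is a tree $T$ with a \emph{bag} $B_t\subseteq J$ at each node $t$, such that the two ends of each arc lie in a common bag, and the nodes whose bags contain any given job form a subtree. Here a \emph{subtree} is any non-empty connected set of nodes. The treewidth is the smallest possible size of a largest bag, minus one. A standard property is that, if $s$ lies on the path of $T$ between $t$ and $t'$, then every path of $D$ between $B_t$ and $B_{t'}$ meets $B_s$.

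Throughout this section, $T$ is rooted, every node has zero or two children, the bag of the root is empty, and all bags have at most $k$ jobs. Let $g=2^k$ and $0<\eps\le 1/7$. A \emph{constant} is a number which depends only on $k$ and $\eps$. None of the constructions in this section has to be carried out by the algorithm.

Let $T_t$ consist of $t$ and all its descendants. A path of $T$ is \emph{vertical} if it is contained in a path to the root. Denote by $\tp(j)$ the highest node whose bag contains $j$. For a set $R$ of nodes and a node $t$, let
\[
 J(R)=\{j\in J:\tp(j)\in R\},\qquad J(t)=J(\{t\}),\qquad J_t=J(T_t).
\]
The distance between two sets of jobs is $d(X,Y)=p(X\setminus Y)+p(Y\setminus X)$.

\subsection{Shadows}

The \emph{shadow} of a closed set $U$ at a node $t$ is
\[
 U^t=\cl(U\cap B_t).
\]
It is a closed subset of $U$, and $(U^t)^t=U^t$. At each node there are at most $g$ different shadows.

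\begin{lemma}\label{shadow}
Let $U$ be a closed set.
\begin{itemize}
\item[(a)] For each $j\in U$, the nodes $t$ with $j\in U^t$ form a subtree containing $\tp(j)$.
\item[(b)] If $t_0,\dots,t_r$ lie in this order on a path of $T$, then $\sum_{i=1}^r d(U^{t_{i-1}},U^{t_i})\le 2p(U)$.
\item[(c)] Let $U=\cl(X)$. If $X\subseteq J_t$, then $U\setminus J_t\subseteq U^t$. If $X\cap J_t=\emptyset$, then $U\cap J_t\subseteq U^t$.
\end{itemize}
\end{lemma}
\begin{proof}
Clearly $j\in U^{\tp(j)}$. If $j\in U^t$, then a directed path, possibly of length zero, leads from $j$ to $U\cap B_t$. This path lies in $U$, and it meets $B_s$ for every $s$ between $\tp(j)$ and $t$. Hence $j\in U^s$, which proves (a). By (a), along a path of $T$ each job enters the shadow at most once and leaves it at most once, which gives (b).

In (c), each $j\in U$ belongs to $\cl(\{j'\})$ for some $j'\in X$, and so $j\in U^{\tp(j')}$. In both cases exactly one of $\tp(j)$ and $\tp(j')$ is in $T_t$. Thus $t$ lies on the path between them, and (a) applies.
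\qed
\end{proof}

The next lemma is a standard way of cutting a weighted tree.

\begin{lemma}\label{regions}
Let the nodes of $T$ have non-negative weights $w(t)$ with sum $w(T)$, and let $\delta>0$. Then $T$ can be partitioned into at most $6w(T)/\delta+1$ subtrees, called regions, of two kinds. A separating region is a single node. An ordinary region $R$ has weight $w(R)\le\delta$, and the set $\partial R$ of its neighbours outside $R$ has at most two nodes.
\end{lemma}
\begin{proof}
While possible, select a lowest node $t$ for which the remaining part of $T_t$ has weight greater than $\delta$, and delete this part. At most $w(T)/\delta$ nodes are selected. Adding their pairwise lowest common ancestors gives a set $S$ of at most $2w(T)/\delta$ nodes which is closed under this operation. Each component of $T-S$ has weight at most $\delta$. It has at most one neighbour above it, and at most one below it, since the lowest common ancestor of two lower neighbours would lie in the component. There are at most $2|S|+1$ components. They are the ordinary regions, and the nodes of $S$ are the separating regions.
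\qed
\end{proof}

By Lemma~\ref{shadow}(a), for every closed set $U$, ordinary region $R$ and node $t\in R$,
\begin{equation}\label{local}
 U^t\subseteq (U\cap J(R))\cup\bigcup_{s\in\partial R}U^s .
\end{equation}

\begin{lemma}\label{net}
Let $U$ be closed, $p(U)\le C$ and $\rho>0$. There is a set of at most $g^2(6C/\rho+1)$ nodes, called net nodes, such that for every node $t$ some net node $t'$ satisfies $d(U^t,U^{t'})\le\rho$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{regions} with $w(t)=p(U\cap J(t))$ and $\delta=\rho$. Let $R$ be an ordinary region, $t\in R$ and $Y=U^t$. Applying (\ref{local}) to $Y=Y^t$ gives $Y\setminus J(R)=\bigcup_{s\in\partial R}Y^s\setminus J(R)$. Hence $U^t\setminus J(R)$ takes at most $g^2$ values as $t$ ranges over $R$. Two shadows with the same value differ only within $U\cap J(R)$, so their distance is at most $\rho$. Take one node for each value in each ordinary region, and take all separating nodes.
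\qed
\end{proof}

A \emph{state} is a pair $(t,Z)$ where $Z$ is the shadow at $t$ of some closed set. The distance between states $(t,Z)$ and $(t',Z')$ is $d(Z,Z')$. States will be grouped by means of the following theorem on sparse covers (\cite[Theorem~1]{Filtser}; see \cite{AGMW} for an earlier version).

\begin{quote}
For every $h$ there are numbers $\beta_0$ and $s_0$ with the following property. For every connected graph with non-negative edge lengths and no $K_h$ minor, and every $r>0$, there is a family of vertex sets such that each set induces a connected subgraph of diameter at most $\beta_0 r$, each closed ball of radius $r$ is contained in some set, and each vertex belongs to at most $s_0$ sets.
\end{quote}

\begin{lemma}\label{clusters}
There are numbers $\beta$ and $\Delta$, depending only on $k$, such that for every $\rho>0$ there is a family of sets of states, called clusters, with these properties:
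\begin{itemize}
\item[(a)] any two states of a cluster are at distance at most $\beta\rho$;
\item[(b)] for each state, some cluster contains all states within distance $2\rho$ of it;
\item[(c)] the nodes of the states in a cluster $\cK$ form a subtree $T(\cK)$, and each node lies in $T(\cK)$ for at most $\Delta$ clusters $\cK$.
\end{itemize}
\end{lemma}
\begin{proof}
Join two states by an edge if their nodes are equal or adjacent, and let the length of this edge be the distance between them. The resulting graph is connected. Placing at each node of $T$ its own states and those of its parent gives a tree decomposition with bags of size at most $2g$, so the graph has no $K_{2g+1}$ minor.

The length of a shortest path from $(t,Z)$ to $(t',Z')$ in this graph is exactly $d(Z,Z')$. The triangle inequality shows that it is not smaller. Conversely, let $U=Z\cup Z'$, let $t=t_0,\dots,t_r=t'$ be the path in $T$, and consider the walk
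\[
 (t,Z),\ (t_0,U^{t_0}),\ (t_1,U^{t_1}),\ \dots,\ (t_r,U^{t_r}),\ (t',Z').
\]
Here $Z\subseteq U^{t_0}$ and $Z'\subseteq U^{t_r}$. By Lemma~\ref{shadow}(a), a job of $Z\cap Z'$ belongs to all sets on the walk, a job of $Z\setminus Z'$ to an initial segment of them, and a job of $Z'\setminus Z$ to a final segment. No other job appears. Hence the walk has length $d(Z,Z')$.

It remains to apply the theorem on sparse covers with $r=2\rho$, and to put $\beta=2\beta_0$ and $\Delta=gs_0$.
\qed
\end{proof}

\subsection{Batches}

A \emph{batch} is a pair $(R,X)$ where $R$ is a subtree of $T$ and $X\subseteq J(R)$. The jobs of the batch are the elements of $X$.

The proof below uses the rounding theorem of Lenstra, Shmoys and Tardos \cite{LST} in the following form. Given a fractional assignment of items to machines, each item can be assigned to one of the machines that had a positive fraction of it, in such a way that the total size on each machine grows by at most the largest size of an item.

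\begin{lemma}\label{batches}
There is a constant $K_1$ such that, whenever a cover of weight at most $C$ exists, where $C>0$, each machine can be given at most $K_1$ batches so that
\begin{itemize}
\item[(a)] every job belongs to some batch;
\item[(b)] each edge of $T$ lies in the subtrees of at most $K_1$ batches, counted over all machines;
\item[(c)] for each machine, the closure of the set of all jobs in its batches has weight at most $(1+6\eps)C$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U_1,\dots,U_m$ be the cover. Put
\[
 \theta=\frac{\eps^2C}{6},\qquad \rho=\frac{\theta}{(2k+1)(\beta+1)},\qquad
 H=g^2\Big(\frac{6C}{\rho}+1\Big),\qquad \Lambda=\Big\lceil\frac{H\Delta}{\eps}\Big\rceil .
\]
Then $C/\rho$, $H$ and $\Lambda$ are constants. If $m<\Lambda$, it suffices to give machine $e$ the single batch $(T,U_e)$. So assume that $m\ge\Lambda$.

Fix the clusters of Lemma~\ref{clusters} for this $\rho$. For each machine $e$, fix at most $H$ net nodes for $U_e$ by Lemma~\ref{net}. The state of machine $e$ at $t$ is $(t,U_e^t)$. Machine $e$ is a \emph{member} of a cluster if the cluster contains the state of $e$ at one of its net nodes. By Lemma~\ref{clusters}(c), each machine is a member of at most $H\Delta$ clusters.

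\medskip\noindent\emph{Step 1: zones.}
A state is \emph{crowded} if it is the state of at least $\Lambda$ machines. The only state at the root is crowded. For a machine $e$, delete from $T$ the edge between $t$ and its parent whenever the state of $e$ at $t$ is crowded. The remaining components are the \emph{zones} of $e$. They form a rooted tree in the natural way. Denote by $\hat Q$ the highest node of a zone $Q$. The state of $e$ at $\hat Q$ is crowded. Since there are at most $g$ states at a node,
\begin{equation}\label{fewzones}
 \text{each edge of $T$ lies in at most $g\Lambda$ zones, counted over all machines.}
\end{equation}

For a zone $Q$ of $e$, let
\[
 U_e(Q)=\bigcup_{t\in Q}U_e^t,\qquad E_e(Q)=U_e(Q)\setminus U_e^{\hat Q}.
\]
The set $U_e(Q)$ is closed and contains $U_e\cap J(Q)$. If $j\in E_e(Q)$, then the subtree $\{t:j\in U_e^t\}$ meets $Q$ and misses $\hat Q$, so its highest node lies in $Q$. Consequently, for a fixed $e$ the sets $E_e(Q)$ are pairwise disjoint.

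A zone $Q$ of $e$ is \emph{primary} if it contains a net node of $e$ or if $p(E_e(Q))>\rho$. There are at most $H+C/\rho$ such zones. A zone $Q$ is \emph{secondary} if it has a child zone $Q'$ such that $d(U_e^{\hat Q},U_e^{\hat Q'})>\rho$ and $Q'$ or one of its descendants is primary. By Lemma~\ref{shadow}(b), applied to the path from the root to each primary zone, there are at most $(2C/\rho)(H+C/\rho)$ secondary zones.

Primary and secondary zones are \emph{kept}, and all other zones are \emph{released}. For each of its kept zones $Q$, machine $e$ receives the batch $(Q,U_e\cap J(Q))$. Let $W_e$ be the union of the sets $U_e(Q)$ over these zones. It is a closed subset of $U_e$, and it contains the jobs of these batches and the shadows of $U_e$ at all net nodes of $e$.

\medskip\noindent\emph{Step 2: pooling the released zones.}
Allocate each released zone $Q$ of each machine $e$ to a cluster which contains all states within distance $2\rho$ of $(\hat Q,U_e^{\hat Q})$. By the choice of net nodes, every machine with a state within distance $\rho$ of $(\hat Q,U_e^{\hat Q})$ is a member of this cluster. In particular, $e$ is a member, and the cluster has at least $\Lambda$ members.

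The key observation is that every job $j\in U_e(Q)$ has one of two properties:
\begin{itemize}
\item[(i)] $j\in E_e(Q)\setminus W_e$;
\item[(ii)] $j\in U_{e'}$ for at least $\Lambda$ members $e'$ of the cluster to which $Q$ is allocated.
\end{itemize}
Indeed, if $j\in U_e^{\hat Q}$, then (ii) holds because the state of $e$ at $\hat Q$ is crowded. The remaining case is $j\in E_e(Q)\cap W_e$. Then the subtree $\{t:j\in U_e^t\}$ has its highest node in $Q$ and meets a kept zone. So it contains $\hat Q'$ for a child zone $Q'$ of $Q$ such that $Q'$ or one of its descendants is kept. Every secondary zone has a primary descendant, and hence $Q'$ or one of its descendants is primary. Since $Q$ is not secondary, $d(U_e^{\hat Q},U_e^{\hat Q'})\le\rho$. The state of $e$ at $\hat Q'$ is crowded, all machines having this state are members, and they all process $j$. Thus (ii) holds.

Consider a cluster $\cK$ to which at least one zone is allocated; other clusters are ignored from now on. Let $F$ be the union of the sets $U_e(Q)$ over all zones allocated to $\cK$. For a member $e$, let $a_e(\cK)$ be the sum of $p(E_e(Q)\setminus W_e)$ over the zones of $e$ allocated to $\cK$. By (i) and (ii),
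\begin{equation}\label{charge}
 p(F)\le\sum_{\text{members }e}\Big(a_e(\cK)+\frac{C}{\Lambda}\Big).
\end{equation}
Since the sets $E_e(Q)$ are disjoint, every machine $e$ satisfies
\begin{equation}\label{freed}
 \sum_{\cK}a_e(\cK)\le C-p(W_e).
\end{equation}

\medskip\noindent\emph{Step 3: cutting a pool into batches.}
For $\cK$ and $F$ as above, let $Z$ be the shadow in one fixed state of $\cK$. By Lemma~\ref{clusters}(a), $p(Z\setminus W_e)\le\beta\rho$ for each member $e$. A zone $Q$ allocated to $\cK$ is not primary, and so
\[
 p(U_e(Q)\setminus Z)\le p(E_e(Q))+d(U_e^{\hat Q},Z)\le(\beta+1)\rho .
\]
The set $F$ is closed, and each shadow $F^t$ is contained in the union of at most $k$ of the sets $U_e(Q)$. Therefore
\begin{equation}\label{stub}
 p(F^t\setminus Z)\le k(\beta+1)\rho\qquad\text{for every node }t.
\end{equation}

Let $T'$ be the union of $T(\cK)$ and all zones allocated to $\cK$. It is a subtree, because the highest node of each of these zones lies in $T(\cK)$. Apply Lemma~\ref{regions} with $w(t)=p((F\setminus Z)\cap J(t))$ and $\delta=\eps C$. For each region $R$ which meets $T'$, form the batch
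\[
 \big(R\cap T',\ F\cap J(R\cap T')\big).
\]
These batches have disjoint subtrees, and together they contain $U_e\cap J(Q)$ for every allocated zone $Q$. Define the \emph{size} of the batch to be $w(R)+\theta$ if $R$ is ordinary, and $\theta$ if $R$ is separating.

The closure of the job set $X$ of such a batch is contained in $\bigcup_{t\in R}F^t$. Since $2k(\beta+1)\rho+\beta\rho\le\theta$, it follows from (\ref{local}) and (\ref{stub}) that
\begin{equation}\label{marginal}
 p(\cl(X)\setminus W_e)\text{ is at most the size of the batch, for every member }e.
\end{equation}
All sizes lie between $\theta$ and $2\eps C$. As $w(T)\le p(F)$, their sum is at most
\[
 p(F)+\theta\Big(\frac{6p(F)}{\eps C}+1\Big)=(1+\eps)p(F)+\theta .
\]
By (\ref{charge}), and because $\cK$ has at least $\Lambda$ members, this does not exceed the sum over all members $e$ of
\[
 b_e(\cK)=(1+\eps)a_e(\cK)+\frac{3C}{\Lambda}.
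\]

\medskip\noindent\emph{Step 4: assigning the batches.}
Divide each batch of $\cK$ fractionally among the members of $\cK$, in proportion to the numbers $b_e(\cK)$. Machine $e$ is a member of at most $H\Delta\le\eps\Lambda$ clusters. By (\ref{freed}), the total size it receives is at most
\[
 (1+\eps)(C-p(W_e))+3\eps C\le(1+4\eps)C-p(W_e).
\]
By the rounding theorem, each batch can be given to a single member of its cluster so that machine $e$ receives total size at most $(1+6\eps)C-p(W_e)$. Together with (\ref{marginal}), this proves (c). It also shows that a machine receives at most $2C/\theta$ batches from clusters, in addition to the constant number received in Step~1.

Every job lies in $U_e\cap J(Q)$ for some machine $e$ and some zone $Q$ of $e$, which gives (a). Finally, consider a batch whose subtree contains a given edge of $T$. It comes from a kept zone containing this edge, or from a cluster $\cK$ such that the edge lies in $T(\cK)$ or in a zone allocated to $\cK$. Each cluster contributes at most one such batch. By (\ref{fewzones}) and Lemma~\ref{clusters}(c), there are at most $g\Lambda+\Delta$ such batches, which gives (b).
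\qed
\end{proof}

\subsection{Budgets}

Lemma~\ref{batches} still allows many machines to have batches both below and above a given node. The two groups of batches of such a machine may have common predecessors all along the path between them, and these must not be counted twice. The next lemma provides the means to account for them in the same way for many machines.

\begin{lemma}\label{anchors}
Let $C,\gamma>0$. To every pair $(U,P)$, where $U$ is a closed set with $p(U)\le2C$ and $P$ is a vertical path, one can assign a set $Z(U,P)\subseteq J$ so that
\begin{itemize}
\item[(a)] $d(Z(U,P),U^t)\le\gamma$ for some $t\in P$;
\item[(b)] for each node $t$, the pairs with $t\in P$ are assigned at most $K_2$ different sets, where $K_2$ depends only on $k$ and $C/\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
Take the clusters of Lemma~\ref{clusters} for $\rho=\gamma/\beta$, and fix one state in each cluster. Call a cluster \emph{eligible} for $(U,P)$ if it contains $(t,U^t)$ for some $t\in P$. Choose an eligible cluster $\cK$ for which the highest node of $T(\cK)$ is closest to the root, and let $Z(U,P)$ be the shadow in the fixed state of $\cK$. Then (a) follows from Lemma~\ref{clusters}(a).

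To prove (b), suppose that $r$ pairs $(U_i,P_i)$ with $t\in P_i$ have pairwise different chosen clusters $\cK_i$. Let $a_i$ be the highest node of $P_i$, and $s_i$ the highest node of $T(\cK_i)$. Some eligible cluster has a state at $a_i$, and $T(\cK_i)$ meets $P_i$. Hence $s_i$ is $a_i$ or an ancestor of $a_i$, and the path $I_i$ from $a_i$ to $s_i$ lies in $T(\cK_i)$.

The paths $I_i$ are intervals of the path from $t$ to the root, and each node lies in at most $\Delta$ of them. Therefore at least $r/\Delta$ of them are pairwise disjoint. Retain only these pairs, and number them from the root downwards. Then $s_l\in P_i$ whenever $i<l$.

Number the shadows at each node by integers from $1$ to $g$. For $i<l$, colour $\{i,l\}$ by the number of the shadow $U_i^{s_l}$ at $s_l$. Let $h=2\lfloor4C/\rho\rfloor+4$. By Ramsey's theorem, if $r$ exceeds a bound depending only on $g$, $\Delta$ and $h$, then there are $h$ indices all of whose pairs have the same colour. Renumber them as $1,\dots,h$, preserving their order. For each $l\ge2$, the shadow $Y_l=U_i^{s_l}$ is then the same for all $i<l$.

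Lemma~\ref{shadow}(b), applied to $U_1$, gives
\[
 d(Y_2,Y_4)+d(Y_4,Y_6)+\dots+d(Y_{h-2},Y_h)\le4C .
\]
This sum has more than $4C/\rho$ terms, so $d(Y_l,Y_{l+2})\le\rho$ for some $l$. By Lemma~\ref{clusters}(b), some cluster contains both $(s_l,Y_l)$ and $(s_{l+2},Y_{l+2})$. It is eligible for $(U_{l+1},P_{l+1})$, because $s_{l+2}\in P_{l+1}$ and $Y_{l+2}=U_{l+1}^{s_{l+2}}$. Its subtree contains $s_l$, which is strictly above $s_{l+1}$. This contradicts the choice of $\cK_{l+1}$.
\qed
\end{proof}

\emph{Budgets} for a cover $V_1,\dots,V_m$ are integers $x_e(t)$, one for each machine $e$ and node $t$, such that
\begin{equation}\label{budget}
 x_e(t)\ge p(V_e\cap J(t))+\sum_{\text{children }t'\text{ of }t}x_e(t').
\end{equation}
Budgets are non-negative and do not decrease towards the root. The budget of machine $e$ at the root equals $p(V_e)$ plus the sum, over all nodes, of the slacks in (\ref{budget}).

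\begin{theorem}\label{structure}
There is a constant $K=K(k,\eps)$ such that, whenever a cover of weight at most $C$ exists, where $C>0$, there is a cover with budgets not exceeding $(1+7\eps)C$ for which, at every node $t$, the numbers $x_1(t),\dots,x_m(t)$ take at most $K$ different values.
\end{theorem}
\begin{proof}
Take the batches of Lemma~\ref{batches}. Let $S_e$ be the set of all jobs in the batches of machine $e$, and let $V_e=\cl(S_e)$. The sets $V_e$ form a cover, and $p(V_e)\le(1+6\eps)C\le2C$. Put $\gamma=\eps C/(4K_1)$ and $q=\lceil\gamma\rceil$, and fix the assignment of Lemma~\ref{anchors}. The corresponding number $K_2$ is a constant.

Consider a machine $e$. Let $A_e$ be the set of nodes $t$ such that $T_t$ meets the subtree of some batch of $e$. A node is \emph{busy} if the edge to its parent lies in the subtree of a batch of $e$. A node of $A_e$ is a \emph{junction} if it lies in the subtree of a batch of $e$, or if it has two children in $A_e$. Every other node of $A_e$ has exactly one child in $A_e$.

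A \emph{corridor} of $e$ is a vertical path which starts at a junction that is not busy, and continues upwards for as long as it meets no further junction. The corridors partition the nodes of $A_e$ that are not busy. The lowest node of a corridor is the highest node of the subtree of a batch of $e$, or the lowest common ancestor of two such nodes. Hence $e$ has at most $2K_1$ corridors.

Let $P$ be a corridor with lowest node $s$. The set $S_e\cap J_t$ is the same for all $t\in P$. Put
\[
 L=\cl(S_e\cap J_s),\qquad Y=\cl(S_e\setminus J_s),\qquad Z=Z(V_e,P),
\]
so that $V_e=L\cup Y$, and define an additive function on the subsets of $J$ by
\[
 \mu(X)=p\big(X\cap(L\cup Z)\big)+p\big(X\cap(Y\setminus Z)\big).
\]
Comparing the contributions of each job gives
\[
 \mu(X)-p(X\cap V_e)=p\big(X\cap(Z\setminus V_e)\big)+p\big(X\cap((L\cap Y)\setminus Z)\big).
\]
By Lemma~\ref{shadow}(c), $L\cap Y\subseteq V_e^t\subseteq V_e$ for every $t\in P$. So the right-hand side is at most $d(Z,V_e^t)$ for every $t\in P$, and Lemma~\ref{anchors}(a) yields
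\begin{equation}\label{excess}
 0\le\mu(X)-p(X\cap V_e)\le\gamma\qquad\text{for all }X\subseteq J.
\end{equation}
Lemma~\ref{shadow}(c) also shows that $\mu(J_t)=p(L\cup Z)+\pi(t)$ for $t\in P$, where
\begin{equation}\label{potential}
 \pi(t)=p\big((Y^t\setminus Z)\cap J_t\big)-p\big((L^t\cup Z)\setminus J_t\big).
\end{equation}

The budgets of $e$ are now defined from the leaves upwards.
\begin{itemize}
\item At a node outside all corridors, let (\ref{budget}) hold with equality.
\item At the lowest node $s$ of a corridor, let $x_e(s)$ be the smallest integer which satisfies (\ref{budget}) and is congruent to $\pi(s)$ modulo $q$. The slack is at most $q-1<\gamma$.
\item At any other node $t$ of this corridor, let $x_e(t)=x_e(s)-\pi(s)+\pi(t)$.
\end{itemize}
If $t\notin A_e$, then no corridor meets $T_t$ and $S_e\cap J_t=\emptyset$. By Lemma~\ref{shadow}(c),
\begin{equation}\label{idle}
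 x_e(t)=p(V_e\cap J_t)=p(V_e^t\cap J_t)\qquad\text{for }t\notin A_e .
\end{equation}

It has to be checked that (\ref{budget}) holds in the third case. There, $t$ has one child $t'$ in the corridor and one child $t''\notin A_e$, and
\[
 x_e(t)-x_e(t')=\pi(t)-\pi(t')=\mu(X),\qquad\text{where }X=J_t\setminus J_{t'}=J(t)\cup J_{t''}.
\]
By (\ref{idle}), the slack at $t$ is $\mu(X)-p(X\cap V_e)$. These sets $X$ are disjoint for different nodes of the corridor. So, by (\ref{excess}), the slacks are non-negative and their sum is at most $\gamma$. Including its lowest node, each corridor has total slack at most $2\gamma$. Hence no budget of $e$ exceeds
\[
 p(V_e)+4K_1\gamma\le(1+7\eps)C\le2C .
\]

Finally, fix a node $t$ and count the values $x_e(t)$. By (\ref{idle}), the machines with $t\notin A_e$ give at most $g$ values. By Lemma~\ref{batches}(b), $t$ is busy for at most $K_1$ machines. For each of the other machines, $t$ lies in a corridor and $x_e(t)\equiv\pi(t)\pmod q$. According to (\ref{potential}), $\pi(t)$ is determined by two shadows at $t$ and by $Z$, so it takes at most $g^2K_2$ values by Lemma~\ref{anchors}(b). As $0\le x_e(t)\le2C$, the total number of values is at most
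\[
 g+K_1+g^2K_2\Big(\frac{2C}{\gamma}+1\Big),
\]
which is a constant.
\qed
\end{proof}

\section{Approximation algorithms}

Let $T$, $k$, $g$ and $\eps$ be as in the previous section, and let $K$ be an integer for which Theorem~\ref{structure} holds. For a fixed bound on the treewidth, a suitable tree decomposition with $O(n)$ nodes can be found in polynomial time \cite{Bodlaender}. It may be assumed that $m\le n$ and $p(J)>0$.

For a positive integer $C$, a \emph{profile} at a node $t$ is a multiset of $m$ pairs $(\sigma,x)$, where $\sigma\subseteq B_t$ and $x$ is an integer with $0\le x\le(1+7\eps)C$, such that
\begin{itemize}
\item at most $K$ different numbers $x$ occur;
\item the union of the sets $\sigma$ is $B_t$;
\item for each arc $j\rightarrow j'$ with both ends in $B_t$, every $\sigma$ which contains $j'$ also contains $j$.
\end{itemize}
A profile at a leaf $t$ is \emph{feasible} if $x\ge p(\sigma\cap J(t))$ for each of its pairs. A profile at a node $t$ with children $t'$ and $t''$ is \emph{feasible} if there are feasible profiles at $t'$ and $t''$ such that the pairs of the three profiles can be arranged in $m$ triples $(\sigma,x)$, $(\sigma',x')$, $(\sigma'',x'')$, each satisfying
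\[
 \sigma\cap B_{t'}=\sigma'\cap B_t,\qquad \sigma\cap B_{t''}=\sigma''\cap B_t,\qquad
 x\ge p(\sigma\cap J(t))+x'+x''.
\]

\begin{algorithm}[H]
\caption{Approximation Scheme}
\begin{algorithmic}[1]
\STATE put $u=\eps\,p(J)/n^2$ and replace each $p_j$ by $\lceil p_j/u\rceil$
\FOR{$C=1,2,\dots$}
 \FOR{each node $t$ of $T$, children before parents}
  \STATE list the feasible profiles at $t$; if $t$ is not a leaf, store for each of them the profiles and triples which show that it is feasible
 \ENDFOR
 \IF{the root has a feasible profile}
  \STATE give its $m$ pairs to the $m$ machines, and follow the stored triples downwards to obtain a pair $(\sigma_e(t),x_e(t))$ for each machine $e$ and node $t$
  \RETURN the sets $V_e=\bigcup_t\sigma_e(t)$, $1\le e\le m$
 \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ptas}
For each fixed bound on the treewidth of $D$ and each fixed $0<\eps\le1/7$, Approximation Scheme runs in polynomial time and returns a cover of weight at most $(1+9\eps)C^*$. Thus $P|prec,dup,c_{ij}=\infty|C_{\max}$ has a PTAS on graphs of bounded treewidth.
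\end{theorem}
\begin{proof}
Consider first the rounded weights, and let $C'$ be the optimal weight of a cover for them. Then $1\le C'\le n^2/\eps+n$. For $C=C'$, Theorem~\ref{structure} gives a cover $V_1,\dots,V_m$ with budgets such that the pairs $(V_e\cap B_t,x_e(t))$ form a feasible profile at every node $t$. So the algorithm stops with some $C\le C'$.

Now let $V_e$ be a returned set. The sets $\sigma_e(t)$ at adjacent nodes agree on the common jobs of the two bags, and the nodes whose bags contain a given job form a subtree. Hence $V_e\cap B_t=\sigma_e(t)$ for all $t$. Each arc has both ends in some bag, so $V_e$ is closed. Each job lies in some bag, so the sets $V_e$ cover $J$. The numbers $x_e(t)$ satisfy (\ref{budget}), and therefore the rounded weight of $V_e$ is at most $(1+7\eps)C'$.

For the original weights, $C^*\ge p(J)/n$, and so $uC'\le C^*+un\le(1+\eps)C^*$. The original weight of the returned cover is thus at most
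\[
 (1+7\eps)uC'\le(1+7\eps)(1+\eps)C^*\le(1+9\eps)C^* .
\]

A profile contains at most $gK$ different pairs, so there are at most $(g(2C+1)(m+1))^{gK}$ profiles at a node. For three given profiles, an arrangement in triples is specified by at most $(gK)^3$ multiplicities, each between $0$ and $m$. All these possibilities can be enumerated in polynomial time.
\qed
\end{proof}

\begin{corollary}\label{dichotomy}
Let $\mathcal G$ be a minor-closed class of graphs, and assume that $P\ne NP$. Each of the problems MWPSAS and $P|prec,dup,c_{ij}=\infty|C_{\max}$, restricted to graphs in $\mathcal G$, has a PTAS if and only if $\mathcal G$ has bounded treewidth.
\end{corollary}
\begin{proof}
A minor-closed class either has bounded treewidth or contains all planar graphs \cite{RS}. Theorem~\ref{ptas} applies in the first case, and Theorem~\ref{hard} in the second.
\qed
\end{proof}

Because Theorem~\ref{ptas} allows long directed paths and jobs of weight zero, it also covers many dense instances of MWPSAS.

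\begin{corollary}\label{cw}
MWPSAS has a PTAS on graphs of any fixed clique-width.
\end{corollary}
\begin{proof}
For a fixed bound on the clique-width, a rank-decomposition of bounded width can be computed in polynomial time \cite{OS}. It gives a rooted binary tree whose leaves are the elements of $N\cup M$, with the following property. For a node $t$, call two leaves below $t$ equivalent if they are both in $N$ or both in $M$, and have the same neighbours among the leaves not below $t$. Then the number of equivalence classes at every node is at most a number $\kappa$ which depends only on the clique-width. Each class at a child is contained in a class at its parent. Between a class at one child and a class at the other, either all edges are present or none is.

Introduce a job $(t,X)$ for each class $X$ at each node $t$. At a leaf this job is the original element with its weight, and all other jobs have weight zero. If $t'$ is a child of $t$ and $X'\subseteq X$, add the arc $(t',X')\rightarrow(t,X)$ when $X\subseteq M$, and the opposite arc when $X\subseteq N$. If $t'$ and $t''$ are siblings whose classes $X'\subseteq M$ and $X''\subseteq N$ are joined by edges, add the arc $(t',X')\rightarrow(t'',X'')$.

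A directed path can only ascend through classes in $M$, cross once, and descend through classes in $N$. Hence the new graph is acyclic, and for distinct original elements $j$ and $i$ there is a path from $j$ to $i$ exactly when $i\in N$ and $j\in M(i)$. Delete all jobs outside $\cl(N)$. Then $p(\cl(X))$ is the load of $X$ for every $X\subseteq N$, and the problem of covering the new graph is equivalent to the given instance. The jobs of each node and its children form the bags of a tree decomposition, and these bags have size at most $3\kappa$. So Theorem~\ref{ptas} applies.
\qed
\end{proof}

The hardness in Theorem~\ref{hard} disappears if slightly more than $m$ sets are allowed. The proof uses the shifting technique of Baker \cite{Baker} in the form given to it by Dvo\v{r}\'ak \cite{Dvorak}. A \emph{layering} of a graph is an integer function $\lambda$ on its vertices whose values at adjacent vertices differ by at most one. Its level sets are the \emph{layers}. Given a fixed sequence $r_1,r_2,\dots$ of positive integers, two players act on a graph as follows. In round $s$, the first player either deletes one vertex or chooses a layering. In the latter case the second player selects at most $r_s$ consecutive layers, and all other vertices are deleted. It is proved in \cite{Dvorak} that, for every $h$ and every such sequence, there is a number $\tau$ such that the first player can make any graph without a $K_h$ minor empty within $\tau$ rounds, using moves computable in polynomial time.

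\begin{theorem}\label{minorfree}
For each fixed $h$ and $0<\eps\le1$ there is a polynomial-time algorithm which, given an instance of MWPSAS whose graph has no $K_h$ minor, partitions $N$ into at most $(1+\eps)m$ sets, each of load at most $(1+\eps)f^*$. Here $f^*$ is the optimal value for $m$ sets.
\end{theorem}
\begin{proof}
Let $\delta_s=2^{-s}\eps/8$, $\ell_s=\lceil2/\delta_s^2\rceil$ and $r_s=\ell_s+2$, and let $\tau$ be the corresponding number of rounds. For each sequence of shifts $a_s\in\{0,\dots,\ell_s-1\}$, $1\le s\le\tau$, a new instance is built in $\tau$ rounds. The set $N$ stays the same, whereas some elements of $M$ are replaced by copies of the same weight.

During the construction some vertices are \emph{marked}, and the others are divided into \emph{parts}, with no edges between different parts. Each part is a copy of a subgraph of a position reached in the game. Initially, the whole graph is one part. In round $s$, the move of the first player is applied to each non-empty part as follows.

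If the move deletes a vertex, then this vertex, if present in the part, is marked. It stays in the instance, and the rest of the part becomes a new part.

If the move is a layering $\lambda$, let $b(z)=\lfloor(z-a_s)/\ell_s\rfloor$. An element $i\in N$ of the part is placed in band $b(\lambda(i))$. An element $j\in M$ of the part is placed in band $b(\lambda(j)-1)$ if this equals $b(\lambda(j)+1)$. Otherwise $j$ is \emph{split}, that is, replaced by one copy in each of these two consecutive bands. Each neighbour of $j$ in the part is joined to the copy in its own band, and each marked neighbour is joined to the copy in the even band. Each band lies within $r_s$ consecutive layers and becomes a new part.

By induction, a vertex of a part is adjacent only to vertices of the same part and to vertices marked in the parts from which it descends. After $\tau$ rounds all vertices are marked. Associate with each part the vertices marked in it and in its ancestors. This gives a tree decomposition of the final graph with bags of size at most $\tau$. Copies without neighbours are now discarded. The final graph has at most $2^\tau|N\cup M|$ vertices.

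Splitting never decreases the load of a subset of $N$. In round $s$, it increases this load by at most the weight of the split elements adjacent to the subset. Call $i\in N$ odd in round $s$ if it is placed in an odd band, and even otherwise. Elements of the same parity use the same copy of any split neighbour they have in common. So the load of a set whose elements all have the same parity does not change.

Suppose that before round $s$ there is a partition of $N$ into $m'$ sets with loads at most $C$. An element is split for at most two of the $\ell_s$ values of $a_s$. Hence, for some $a_s$, the sum of the loads increases by at most $2m'C/\ell_s\le\delta_s^2m'C$. For this shift, at most $\delta_sm'$ loads increase by more than $\delta_sC$. Divide each of the corresponding sets into its odd and even elements. The result is a partition into at most $(1+\delta_s)m'$ sets with loads at most $(1+\delta_s)C$.

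Since $\prod_s(1+\delta_s)\le\exp(\eps/8)\le1+\eps/4$, for some sequence of shifts the final instance has a partition into at most $\lfloor(1+\eps)m\rfloor$ sets with loads at most $(1+\eps/4)f^*$. The number of sequences depends only on $h$ and $\eps$. For each of them, apply Theorem~\ref{ptas} with $\lfloor(1+\eps)m\rfloor$ machines and approximation factor $1+\eps/2$, and take the best partition found. Its loads in the original instance are at most $(1+\eps/2)(1+\eps/4)f^*\le(1+\eps)f^*$.
\qed
\end{proof}

\begin{corollary}\label{twoapprox}
On graphs with a fixed excluded minor, MWPSAS has a polynomial-time $(2+\eps)$-approximation algorithm for every fixed $\eps>0$. It has a PTAS on these graphs if $m$ is fixed.
\end{corollary}
\begin{proof}
For the first statement, apply Theorem~\ref{minorfree} with $\min\{1,\eps/2\}$ and merge disjoint pairs of sets until at most $m$ sets remain. For the second, apply it with $\eps<1/m$.
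\qed
\end{proof}

\section{Conclusions}

Scheduling with duplication and an infinite communication delay has a PTAS on precedence graphs of bounded treewidth, for any number of machines. Unless $P=NP$, these are the only minor-closed classes with this property, and the same classification holds for MWPSAS. On every other proper minor-closed class, the best approximation factor for MWPSAS lies between $8/7$ and $2+\eps$, under the same assumption.

The degree of the polynomial in Theorem~\ref{ptas} grows very rapidly with the treewidth and with $1/\eps$, so the scheme is not a practical algorithm. It remains open whether this degree can be made independent of both parameters. Other open questions are the exact approximation threshold for planar graphs, the extension of Theorem~\ref{minorfree} from MWPSAS to arbitrary precedence graphs with an excluded minor, and the extension of Theorem~\ref{ptas} to large finite delays.

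\end{document}
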